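# Beyond Trees: Provable Dynamic Indexing for Cascades with Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

A serving system with many models must decide, query by query, which models to run and when to stop. Yang, Zhang, Morgenstern and Xu (2025a) cast this as costly exploration of a directed acyclic graph (DAG) with Markovian losses. They show that a dynamic index is optimal and efficiently computable on lines and directed trees. These graphs have no *joins*, that is, no models with several prerequisites.

We determine exactly how far the index theorem extends. On an arbitrary DAG, the index policy is optimal for all costs and distributions if and only if the dependence pattern satisfies a graph condition, which we call being *sealed*. For sealed instances we give an exact algorithm on a class strictly containing trees. We also give a polynomial-time approximation scheme for bounded treewidth and for series-parallel orders, whose entire error is an $\varepsilon$ fraction of the policy's inspection cost.

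A fully polynomial scheme is impossible unless P = NP: one join makes the problem strongly NP-hard, even with independent losses.

## 1 Introduction

Large models are expensive to serve, and many queries do not need them. Cascaded inference runs sub-models adaptively and stops when further computation is no longer worth its price. The T-Tamer framework (Yang et al., 2025a) gives this practice a guarantee. With recall, on a Markovian line or tree, it is optimal to run the model of smallest *dynamic index* until the best loss seen falls below every index.

Many pipelines are not trees. An aggregator waits for several experts, and a multimodal head waits for several encoders. The worth of one branch then depends on progress in the others, so branches cannot be contracted separately. We ask when an optimal index survives such joins, and when a good policy can be computed.

### 1.1 Applications and Prior Work

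**Lines and Trees.** The underlying problem is Pandora's box (Weitzman, 1979). Boodaghians et al. (2020) solve trees with independent values, and Yang et al. (2025a,b) treat Markovian trees. Both are related to branching bandits (Weiss, 1988; Keller and Oldale, 2003). The recent index characterizations of Zhang (2026) and Vu et al. (2026) also concern trees or parallel lines.

**General Graphs.** Boodaghians et al. prove hardness for DAGs in which *one* probed parent unlocks a node. We require *all* parents. The closest result for our rule is that of Berger et al. (2023): with independent values and submodular costs, some fixed order is optimal. This covers independent losses on any DAG, since the cost of a set together with its ancestors is submodular. It gives no efficient algorithm and allows no correlation. Appendix A credits the tools we use.

### 1.2 Our Results

Our main result is Theorem 5.2.

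- **Exact Boundary of Index Optimality** (§3, §5). The index policy is always optimal precisely on sealed patterns. These include all Markovian forests, all DAGs with independent losses, and nestings of the two.
- **Efficient Policies with Joins** (§4, §5). For sealed patterns of bounded Markov order, we compute an optimal policy when the parts containing joins have bounded antichains. For bounded treewidth or series-parallel orders, we compute a policy with
$$\mathbb E[\text{loss}]+(1-\varepsilon)\,\mathbb E[\text{cost}]\le \mathrm{OPT}.$$
- **Matching Hardness** (§3). One join rules out a fully polynomial scheme. Under the Exponential Time Hypothesis (ETH), unrestricted DAGs admit no constant factor. The result of Yang et al. for one line with skipping does not extend to parallel lines, even approximately.

## 2 Problem Formulation

**Notations.** Let $G=(V,E)$ be a DAG on $n$ nodes. Write $u\prec v$ if $v$ is a proper descendant of $u$, and ${\downarrow}u$ for $u$ together with its ancestors. An *ideal* is a set closed under taking ancestors. Components ignore edge directions. All data are rational, and $N$ is the input length.

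**Assumption 2.1 (Markovian Losses).** Node $v$ has a cost $c_v>0$ and a random state $Z_v$ with at most $k$ values, which determines a loss $R_v\ge0$. The states form a Bayesian network, given by conditional tables, on a set $D$ of *dependence arcs* $u\Rightarrow v$, each with $u\prec v$. We call $(G,D)$ the *pattern*.

**Problem 2.2 (Costly Exploration with Recall).** An unprobed node is *available* once all its ancestors have been probed. A policy adaptively probes available nodes, paying $c_v$ and observing $Z_v$. Let $C$ be its total cost. Let $L$ be the minimum of the observed losses and a given fallback loss $x\ge0$. Minimize $\mathbb E[L+C]$.

The optimum for instance $I$ is $\Phi_I(x)$. The trade-off weights $\lambda$ and $1-\lambda$ are absorbed into the losses and costs. The tree setting of T-Tamer is the case where $G$ is a directed tree, $D=E$, and $x$ is large.

**Definition 2.3 (Territory, Sealed Pattern).** The *territory* $T(u)$ is the union of those components of $G-{\downarrow}u$ that contain only descendants of $u$. A pattern is *sealed* if $u\Rightarrow v$ implies $v\in T(u)$.

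For example, let a router precede several experts, all of which precede an aggregator. In a sealed pattern, all these losses may depend on the router's state. Each expert may have its own Markov chain of refinements, and a later stage may depend on the aggregator. The pattern becomes unsealed if the aggregator's loss depends on an individual expert's state.

**Definition 2.4 (Layout).** Call two nodes of $X\subseteq V$ equivalent if they have the same in-neighbors and the same out-neighbors outside $X$. A *layout of width $w$* is a rooted binary tree with leaf set $V$ in which the leaves below each tree node form at most $w$ classes.

This is a directed form of module-width (Rao, 2008). A nice tree decomposition of width $\tau$ gives a layout of width at most $3^{\tau+1}$, because the nodes forgotten below a bag have all their outside neighbors in that bag. A series-parallel order, presented with all transitive edges, has a layout of width one. Passing to an induced subgraph does not increase the width.

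## 3 On Costly Exploration with Joins

We begin with what is impossible. The proofs are in Appendix B.

### 3.1 Unsealed Dependence: No Optimal Index

A *routing rule* chooses the next node from the observed states, without knowing $x$. It is *optimal at $x$* if some stopping rule makes it attain $\Phi_I(x)$. An index policy follows a single routing rule for all $x$.

**Theorem 3.1 (Impossibility of Indexing).** Every unsealed pattern carries an instance with binary states, and two fallback values, such that no routing rule is optimal at both.

### 3.2 Independent Losses: No Exact Algorithm

**Theorem 3.2 (Hardness).** The following hold even with independent losses.

1. Computing $\Phi_I(x)$ is strongly NP-hard when $G$ consists of sources pointing to one sink. Unless P = NP, there is no $(1+\varepsilon)$-approximation in time $\mathrm{poly}(N,1/\varepsilon)$.
2. Under ETH, general DAGs admit no polynomial-time constant-factor approximation.
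3. Consider instead parallel lines with skipping: in each line the policy may jump forward at an edge-dependent cost, forfeiting the skipped nodes. For every fixed $\delta>0$, approximating the optimum within $2^{N^{1-\delta}}$ is NP-hard.

## 4 Warm-Up: Indexing over Independent Losses

### 4.1 The Dynamic Index

This subsection does not assume independence. Let $I|a$ be the random residual instance after probing an available node $a$. Then
$$\Phi_I(x)=\min\{x,\min_a Q_{I,a}(x)\},\qquad Q_{I,a}(x)=c_a+\mathbb E\,\Phi_{I|a}(\min\{x,R_a\}).\tag{1}$$
By induction these functions are concave, nondecreasing, 1-Lipschitz and piecewise linear. The concave function $Q_{I,a}(x)-x$ is positive at $0$ and tends to $-\infty$, so it has a unique zero $\sigma_{I,a}$. Put $\sigma(I)=\min_a\sigma_{I,a}$ and $\sigma(\emptyset)=\infty$. Stopping is optimal exactly when $x\le\sigma(I)$.

The right derivative $q_I$ of $\Phi_I$ is the tail function of a *surrogate loss* $W_I\ge\sigma(I)$:
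$$\Phi_I(x)=\int_0^xq_I(t)\,dt=\mathbb E\min\{x,W_I\}.$$

**Definition 4.1 (Index Policy).** The *dynamic index* of an available node $a$ is $\sigma_{A,a}$, where $A$ is its component in the residual instance. While the smallest index is below the best loss so far, including $x$, the policy probes a node of smallest index. Ties are broken in a fixed way.

Call $I$ *regular* if $Q_{I,a}=\Phi_I$ on $[\sigma(I),\infty)$ whenever $\sigma_{I,a}=\sigma(I)$. The next lemma is a version of results of Whittle (1980) and Brown and Smith (2013).

**Lemma 4.2 (Parallel Composition).** For independent instances $A,B$ with no constraints between them,
$$\Phi_{A\sqcup B}(x)\ge\mathbb E\min\{x,W_A,W_B\}=\int_0^xq_Aq_B.$$
If $A$, $B$ and all their residuals are regular, equality holds. In that case, if $\sigma_{A,a}=\sigma(A)\le\sigma(B)$, probing $a$ is optimal for every $x\ge\sigma(A)$.

### 4.2 A Product Formula

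Now let the losses be independent. Every node set $A$, with the induced order, is then an instance. Call an ideal $J$ of $A$ *$t$-closed* if $\sigma(A\setminus J)>t$.

**Theorem 4.3 (Product Formula).** There is a least $t$-closed ideal $J_t(A)$, and
$$q_A(t)=\prod_{v\in J_t(A)}\Pr[R_v>t].\tag{2}$$
Moreover, $A$ is regular.

With Lemma 4.2, this shows that the index policy is optimal. It follows a fixed order, which recovers the conclusion of Berger et al. in this setting. Formula (2) is what leads to an algorithm.

### 4.3 Provable Efficiency

Fix $\varepsilon\in(0,1)$, with $1/\varepsilon$ an integer. For a sequence $P$, let $\Phi'_P$ and $\sigma'(P)$ refer to the directed line $P$ with *discounted* costs $(1-\varepsilon)c_v$. A *starter* for $A$ is a nonempty feasible probing sequence $P$ with $\sigma'(P)\le\sigma(A)$.

**Lemma 4.4 (Lossless Linearization).** With at most $n$ starter computations and polynomial extra time, one can find a topological order $\pi$ of $A$ with $\Phi'_\pi(x)\le\Phi_A(x)$ for all $x$.

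**Lemma 4.5 (Finding a Starter).** Given a layout of width $w$, a starter can be found in time $(2/\varepsilon)^{O(w)}(N/\varepsilon)^{O(\varepsilon^{-4})}$.

The first lemma holds because concatenating suitably trimmed starters can only enlarge the sets in (2). For the second, we show that $O(\varepsilon^{-2})$ batches of probes suffice, and find them by dynamic programming. Appendix C proves all results of this section.

## 5 Extension: Strategies over Markovian DAGs

In a sealed instance, a territory can be replaced by its surrogate loss. What remains is an independent instance, to which Section 4 applies.

**Definition 5.1 (Cores, Breadth, Markov Order).** For $X=V$ or $X=T(u)$, the *core* of $X$ is $X\setminus\bigcup_{v\in X}T(v)$. The *breadth* $\alpha$ is the largest size of an antichain in a component of a core. The *Markov order* $d$ is the maximum, over $u$, of the number of nodes outside $T(u)$ with a dependence arc into $T(u)$.

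**Theorem 5.2 (Dynamic Indexing in General DAGs: Optimality and Efficiency).**

1. The index policy is optimal for every instance on $(G,D)$ and every $x$ if and only if $(G,D)$ is sealed.
2. For a sealed instance, an optimal policy can be computed in time $\mathrm{poly}(N,k^d,n^\alpha)$.
3. For a sealed instance with a given layout of width $w$, one can compute in time $(2/\varepsilon)^{O(w)}(Nk^d/\varepsilon)^{O(\varepsilon^{-4})}$ a policy satisfying, for every $x$,
$$\mathbb E[L]+(1-\varepsilon)\,\mathbb E[C]\le\Phi_I(x).$$
In particular, $\mathbb E[L+C]\le\Phi_I(x)/(1-\varepsilon)$.

Both policies store at most $nk^d$ indices and use $O(1)$ table lookups and heap operations per probe.

A Markovian forest is sealed with $\alpha=1$ and $d\le1$. Parts 1 and 2 therefore contain the optimality and polynomial-time claims of Theorems 4.5 and 5.1 of Yang et al. (2025a). Part 3 allows unbounded fan-in, and its error does not grow with the depth of nesting. By Theorem 3.2, it cannot be made fully polynomial, and its width hypothesis cannot be dropped. The proof is in Appendix D.

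## 6 Conclusion

Dynamic indexing is optimal on exactly the sealed patterns. Joins make exact optimization hard, but graphs of bounded width admit an approximation scheme. Our results assume known distributions, and the exponent in the scheme is large. Approximating unsealed instances of bounded width remains open.

# Appendix

## A More Details on Related Techniques

**Indices.** Regularity is a form of Whittle's condition. Surrogate losses come from Kleinberg et al. (2016) and, for general decision processes, Chawla et al. (2026). Our treatment of territories extends the contraction of Boodaghians et al. and Yang et al.

**Scheduling.** The ideals $J_t$ are an analogue of Sidney's (1975) decomposition. Greedily appending good prefixes is standard in min-sum ordering, where it generally loses a constant factor (Happach et al., 2020). Lemma 4.4 loses nothing beyond the discount.

**Approximation.** We adapt batching from Fu et al. (2018), shifting from Sitters (2014), and trimming from Papadimitriou and Yannakakis (2000). Dughmi et al. (2026) use discounted-cost guarantees for batched search. Theorem 3.2(2) follows the densest-subgraph route taken by Harris et al. (2025) for sequential testing.

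## B More Details on the Impossibility Results

### B.1 Proof of Theorem 3.1

Let $u\Rightarrow v$ with $v\notin T(u)$. Let $Y$ be the component of $v$ in the graph induced by the proper descendants of $u$. Since $v\notin T(u)$, some node $b$ incomparable with $u$ is adjacent to $Y$. This edge must point from $b$ into $Y$.

Give $u$ two equally likely states, *good* and *bad*. For $z\in Y$, let $\omega(z)=8(\mathrm{indeg}(z)-\mathrm{outdeg}(z))$, with degrees taken in $G[Y]$. Add $8$ to $\omega(v)$ when $u$ is good. Apart from this bonus, an ideal $J$ of $Y$ has weight $-8$ times the number of edges from $J$ to $Y\setminus J$. As $Y$ is connected, $\omega(J)\le0$, except that $\omega(Y)=8$ when $u$ is good.

All losses are $0$ or $1$, with the following parameters for a small $\eta>0$.

| Node | Cost | Probability of loss $0$ |
|---|---|---|
| $u$ | $\eta$ | $0$ |
| $b$ | $1/2$ | $1/2$ |
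| $z\in Y$ | $8n\eta$ | $(8n+\omega(z))\eta$ |
| others (deterministic) | $\eta^2$ | $0$ |

Take $x\in\{1,1-3\eta\}$. It is best to stop on seeing loss $0$. Given the state of $u$, a deterministic policy is therefore a sequence. Its saving relative to $x$ is $\sum_j(p_jx-c_j)\prod_{i<j}(1-p_i)$, where $p_j$ is the probability of loss $0$. Up to $O(\eta^2)$, node $u$ contributes $-\eta$, node $z$ contributes $\omega(z)\eta$, and $b$ contributes $(x-1)/2$. Contributions after $b$ are halved.

A routing rule must choose between $u$ and $b$ before it sees anything random.

*If $b$ comes first,* the best saving is $(x-1)/2+\frac12(-\eta+4\eta)$. This is $3\eta/2$ at $x=1$ and $0$ at $x=1-3\eta$.

*If $u$ comes first,* nothing more can be saved in the bad state, or without probing $b$. In the good state, let $J\ne Y$ be the part of $Y$ probed before $b$, and $J'$ the part probed in all. The further saving is
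$$\tfrac{x-1}2+\tfrac\eta2\big(\omega(J)+\omega(J')\big)\le\tfrac{x-1}2+4\eta,$$
with equality for $J=\emptyset$ and $J'=Y$. The best total saving is thus $\eta+(x-1)/4$. This is $\eta$ at $x=1$ and $\eta/4$ at $x=1-3\eta$.

For small $\eta$, each choice is strictly suboptimal at one of the two values, and so is any mixture. ∎

### B.2 Proof of Theorem 3.2

Parts 1 and 3 reduce from 3-Partition. Given integers $a_1,\dots,a_{3m}\in(b/4,b/2)$ with sum $mb$, it asks for a partition into $m$ groups of sum $b$. It is NP-hard with polynomially bounded numbers (Garey and Johnson, 1979).

**Part 1.** The sources are *items* of costs $a_i$ and $m-1$ *markers* of cost $1$. The sink has cost $1$ and loss $0$. The total cost is $S=m(b+1)$, and $x=2S$. For a source $i$ and $y\in\{0,\dots,S\}$, let
$$f_i(y)=3c_iy^2+3c_i^2y+\mathbf 1[\,i\text{ is marker }j\text{ and }y=j(b+1)\,].$$
Here $f_i(0)=0$, $f_i(1)>0$, and all second differences are at least $4$. Hence $f_i(y)=\sum_{r=0}^{S-1}\mu_{ir}(y-r)_+$ for nonnegative integers $\mu_{ir}$. Put $\Omega=\sum_{i,r}\mu_{ir}$ and $\eta=1/(4\Omega^2S)$. Let $R_i=r$ with probability $\eta\mu_{ir}$, and $R_i=x$ otherwise. Call $i$ *lucky* if $R_i<x$.

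Given an order of the sources, let $y_i$ be the total cost after $i$, including the sink. Since $3cy^2+3c^2y=(y+c)^3-y^3-c^3$, telescoping over the sources gives
$$\sum_if_i(y_i)=S^3-1-\sum_ic_i^3+\#\{j:\text{marker }j\text{ has }y=j(b+1)\}.$$
The last count can equal $m-1$ exactly when a 3-partition exists. Let $F$ be the maximum of this sum over all orders, so $F\le\Omega S$. We claim
$$|S-\Phi_I(x)-\eta F|\le\eta^2\Omega^2S=\eta/4.\tag{3}$$

For one direction, follow a best order. Stop at the first lucky node $i$ if $R_i<y_i$, and otherwise probe everything. This saves at least $(1-\eta\Omega)\eta F$ relative to $S$.

For the other, take a deterministic optimal policy. If no node is lucky it must reach the sink, since otherwise its value is at least $2S(1-\eta\Omega)>S$. This run defines an order. If only $i$ is lucky, the policy follows that order through $i$ and saves at most $(y_i-R_i)_+$. Two or more nodes are lucky with probability at most $\eta^2\Omega^2$, and then the saving is at most $S$. This proves (3).

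All numerators and denominators are polynomially bounded. An inverse-polynomial relative error therefore determines the integer $F$.

**Part 2.** Manurangsi (2017) proves the following under ETH, for some constant $c>0$. No polynomial-time algorithm distinguishes $\nu$-vertex graphs with a $\kappa$-clique from those in which every $\kappa$ vertices span at most $\delta\binom\kappa2$ edges, where $\delta=\nu^{-1/(\log\log\nu)^c}$.

Set $x=\nu^2$. Each vertex becomes a node of cost $1$ and loss $x$. Each edge becomes a node of cost $\nu^{-2}$ that requires both endpoints. Its loss is $0$ with probability $\min\{1,\lceil2\ln\nu\rceil/\binom\kappa2\}$ and $x$ otherwise. Probing a clique gives $\Phi_I(x)\le\kappa+2$.

In the sparse case, fix a positive integer $\theta$. By averaging, any set of at most $\theta\kappa$ vertices spans at most $2\theta^2\delta\binom\kappa2$ edges. Consider a deterministic policy's run when every loss is $x$. The edges it probes while using at most $\theta\kappa$ vertices have total success probability $o(1)$. Hence $\Phi_I(x)\ge\theta\kappa/2$ for large $\nu$, and $\theta$ was arbitrary.

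**Part 3.** For an integer $\Theta\ge2$, put $C_j=\Theta^{bj(j-1)/2}$ and $x=C_{m+1}$. Line $i\le3m$ has nodes at levels $1,\dots,m$. A first jump to level $j$ costs $C_j$. Later jumps cost $x$, so they are never needed. Node $(i,j)$ has loss $x$ with probability $\Theta^{-ja_i}$ and $0$ otherwise.

Given a 3-partition, send group $j$ to level $j$, in increasing order of $j$, and stop at loss $0$. Stage $j$ is reached with probability $1/C_j$, so the value is at most $3m+1$.

Suppose there is no 3-partition, and consider a deterministic policy's run when every loss is $x$. Let $s_l$ be the sum of $a_i$ over lines sent to level $l$, and let $P_j=\sum_{l\le j}l(s_l-b)$. Then
$$\sum_{j<m}\frac{P_j}{j(j+1)}+\frac{P_m}m=\sum_l(s_l-b)\le0.$$
The $P_j$ are not all zero, so some $P_j\le-1$. With probability at least $\Theta/C_{j+1}$, all nodes of level at most $j$ on this run have loss $x$. The policy then pays for a higher level or accepts $x$, so it incurs at least $C_{j+1}$. Its value is therefore at least $\Theta$.

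Taking $\log_2\Theta$ to be a sufficiently large power of the size of the 3-Partition instance gives the stated gap. ∎

## C More Details on Independent Losses

### C.1 Proof of Lemma 4.2

Let $\Psi(x)=\mathbb E\min\{x,W_A,W_B\}\le x$, with independent surrogates. We induct on the maximum number of remaining probes. For $a$ available in $A$,
$$Q_{A\sqcup B,a}(x)\ge c_a+\mathbb E\min\{x,R_a,W_{A|a},W_B\}=\mathbb E\,Q_{A,a}(\min\{x,W_B\})\ge\Psi(x).$$
The same holds for nodes of $B$, so (1) gives the inequality.

In the regular case, the first step is an equality by induction. By symmetry, suppose $\sigma_{A,a}=\sigma(A)\le\sigma(B)$. For $x\ge\sigma(A)$ we have $\min\{x,W_B\}\ge\sigma(A)$, so the last step is an equality by regularity. For smaller $x$, stopping attains $\Psi(x)=x$. ∎

### C.2 Proof of Theorem 4.3

Let $J$ be an ideal of $A$. Confining a policy to $J$ cannot help, and deleting the constraints between $J$ and $A\setminus J$ cannot hurt. By Lemma 4.2,
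$$\Phi_J(x)\ge\Phi_A(x)\ge\int_0^xq_J\,q_{A\setminus J}.\tag{4}$$
Hence $\Phi_A=\Phi_J$ for $x\le\sigma(A\setminus J)$, and
$$\min\{\sigma(J),\sigma(A\setminus J)\}\le\sigma(A)\le\sigma(J).\tag{5}$$

**The least closed ideal.** The set $A$ is $t$-closed. Let $J$ and $J'$ be $t$-closed. As $J'\setminus J$ is an ideal of $A\setminus J$, (5) gives $\sigma(J'\setminus J)>t$. It is also an ideal of $A\setminus(J\cap J')$, with complement $A\setminus J'$. So $J\cap J'$ is $t$-closed by (5). Thus $J_t(A)$ exists, and it grows with $t$. It has two further properties.

- **(i)** $J_t(J_t(A))=J_t(A)$. Indeed, by (5), a $t$-closed ideal of $J_t(A)$ is $t$-closed in $A$.
- **(ii)** If $a\in J_t(A)$ is available, then $J_t(A-a)=J_t(A)-a$. Indeed, the closed ideals of $A-a$ correspond to those of $A$ containing $a$.

**The formula.** We induct on $|A|$, the empty case being trivial. By (1), the right derivative of $Q_{A,a}$ at $t$ is
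$$\Pr[R_a>t]\,q_{A-a}(t).\tag{6}$$
If $J=J_t(A)\ne A$, then $\Phi_A=\Phi_J$ on a right neighborhood of $t$, and (i) gives (2) by induction. If $J_t(A)=A$, then $\sigma(A)\le t$. By piecewise linearity, $\Phi_A=Q_{A,a}$ on a right neighborhood of $t$ for some $a$. Now (6) and (ii) give (2).

**Regularity.** Let $s=\sigma_{A,a}=\sigma(A)$ and $J=J_s(A)$, and suppose $a\notin J$. Since $\sigma(J)\ge s$, applying (4) to $A-a$ gives $\Phi_{A-a}\ge\Phi_{(A\setminus J)-a}$ on $[0,s]$. Then
$$s=Q_{A,a}(s)\ge Q_{A\setminus J,a}(s)>s,$$
a contradiction. Hence $a\in J_t(A)$ for all $t\ge s$. By (2), (6) and (ii), $Q_{A,a}$ and $\Phi_A$ have the same right derivative on $[s,\infty)$. They also agree at $s$. ∎

### C.3 Proof of Lemma 4.4

Set $A_1=A$. While $A_j\ne\emptyset$, find a starter $P$ for $A_j$ and put $t_j=\sigma'(P)$. Let $P_j$ be the least $t_j$-closed prefix of the discounted line $P$, and set $A_{j+1}=A_j\setminus P_j$. The prefix $P_j$ is nonempty. By (i), each of its nonempty suffixes has discounted index at most $t_j\le\sigma(A_j)$.

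These prefixes are computable from (1) in polynomial time, since (2) bounds the number of breakpoints. Let $\pi=P_1P_2\cdots$.

Fix $t$, and take the first $j$ with $\sigma(A_j)>t$, allowing $A_j=\emptyset$. Then $J_t(A)\subseteq A\setminus A_j$. A prefix of $\pi$ shorter than $A\setminus A_j$ leaves a remainder that begins with a nonempty suffix of some $P_i$, $i<j$. By (5), this remainder has discounted index at most $\sigma(A_i)\le t$, so the prefix is not $t$-closed.

The least $t$-closed prefix of the discounted line $\pi$ therefore contains $J_t(A)$. By (2), the right derivative of $\Phi'_\pi$ at $t$ is at most $q_A(t)$. Integrating over $t$ proves the lemma. ∎

### C.4 Proof of Lemma 4.5

Put $\eta=\varepsilon/7$, $\beta=1-\eta$ and $K=\eta^{-2}$. Fix a trial value $t$, and call $g_v=(t-R_v)_+$ the *gain* of $v$. For a policy, let $g$ be the largest gain found, $\Gamma=\mathbb E g$ and $\bar C=\mathbb E C$.

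A *plan* consists of disjoint batches $B_1\ne\emptyset,B_2,\dots,B_r$ with $r\le K$, and thresholds $h_1,\dots,h_{r-1}$ chosen from the possible gains. Each union $B_1\cup\dots\cup B_j$ must be an ideal. The plan probes $B_1$, and continues after $B_j$ exactly when the best gain so far is at most $h_j$. Let $M_j$ be the largest gain in $B_j$, or $0$ if $B_j$ is empty.

Suppose a plan has $\Gamma\ge(1-\varepsilon)\bar C$. Its discounted value at fallback $t$ is then at most $t$. Listing its batches in turn, each in topological order, gives a sequence $P$ with $\sigma'(P)\le t$. Steps 1–3 find such a plan whenever $t\ge\sigma(A)$.

**Step 1: Few batches suffice.** We show that some plan satisfies
$$\Gamma\ge\beta^3\bar C,\qquad\sum_j\mathbb E M_j\le\frac{\Gamma}{\eta^3\beta^K}.\tag{7}$$

By Theorem 4.3, some fixed-order policy probes at least one node and has $\Gamma^*\ge\bar C^*>0$. Let $p_i$ be the probability that it probes its $i$-th node, and discard nodes with $p_i=0$. Let $\gamma_i$ be the expected increase of the best gain at that node, so $\sum_i\gamma_i=\Gamma^*$.

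Give node $i$ *level* $j$ if $p_i\in(\beta^{j+1},\beta^j]$. For a shift $s\in\{0,\dots,K-1\}$, cut before every level congruent to $s$ modulo $K$. This splits the order into *windows*, each named by its first node $a$.

For window $a$, define the following policy. Each nonempty level of the window is a batch, and all nodes before $a$ are added to the first batch. Sample a fictitious history of the original policy conditioned on reaching $a$. Continue this simulation with the real outcomes in the window, and probe a whole batch when the simulation reaches its level. Stop when the simulation stops or leaves the window.

The best real gain is at least the sum of the simulated increases within the window. Thus, with sums over the window unless stated otherwise,
$$p_a\Gamma_a\ge\sum_i\gamma_i,\qquad p_a\bar C_a\le\beta^{-1}\sum_ip_ic_i+p_a\sum_{\text{all }i<a}c_i.$$
For a node $i$ of level $j$, consider the sum of $p_a$ over later windows. Its average over $s$ is at most $K^{-1}\sum_{j'>j}\beta^{j'}\le\eta p_i$. So for some shift,
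$$\sum_ap_a\bar C_a\le(\beta^{-1}+\eta)\bar C^*\le\beta^{-2}\sum_ap_a\Gamma_a.$$
Some window therefore has $\Gamma_a\ge\beta^2\bar C_a>0$. Its policy reaches each batch with probability at least $\beta^K$, independently of that batch's gains. Hence $\mathbb E M_j\le\Gamma_a/\beta^K$.

Keep these batches. Among stopping rules that probe $B_1$, choose one maximizing $\Gamma-\beta^3\bar C$. Viewing the batches as nodes of a line, §4.1 shows that a threshold rule is optimal. We drop any batches it never reaches. The maximum is at least $\Gamma_a-\beta^3\bar C_a\ge\eta\Gamma_a$. So $\Gamma\ge\beta^3\bar C$ and $\Gamma\ge\eta\Gamma_a$, which gives (7).

**Step 2: A short signature.** Enumerate the number of batches and the thresholds of a plan satisfying (7). Also enumerate a power of two $\gamma$ with $\gamma\le\Gamma<2\gamma$. Since $\beta^3\min_vc_v\le\Gamma\le t$, there are $N^{O(K)}$ choices in all.

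Let $y_0=0$ and $y_l=\eta\gamma\beta^{1-l}$ for $l\ge1$. Let $H=y_m$ be the first grid value at least $2\gamma/(\eta^4\beta^K)$. Then $m=O(K)$.

For any plan with these thresholds, define
$$F_j(y)=\Pr[M_j\le y],\qquad e_j=\sum_{v\in B_j}\mathbb E(g_v-H)_+,\qquad h_{ij}=\min_{i\le l<j}h_l.$$
Batch $j$ is reached with probability $\rho_j=\prod_{i<j}F_i(h_{ij})$. Moreover,
$$\bar C=\sum_j\rho_j\,c(B_j),\qquad\Pr[g>y]=\sum_j(1-F_j(y))\prod_{i<j}F_i(\min\{y,h_{ij}\}).$$
Define
$$\widehat\Gamma=\sum_{l=1}^m(y_l-y_{l-1})\Pr[g>y_l]+\Big(\prod_jF_j(H)\Big)\sum_j\rho_je_j.$$
The first sum rounds $g$ down to the grid. It lies between $\beta\,\mathbb E\min\{g,H\}-\eta\gamma$ and $\mathbb E\min\{g,H\}$. For the second term,
$$\Big(\prod_jF_j(H)\Big)\sum_j\rho_je_j\le\mathbb E(g-H)_+\le\sum_j\rho_je_j.$$
The upper bound replaces a maximum by a sum. For the lower bound, count the excess of $v$ only when its batch is reached and all other nodes of the plan have gain at most $H$. Then use $F_i(\min\{H,h\})\ge F_i(H)F_i(h)$.

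Thus $\widehat\Gamma\le\Gamma$ for every plan. For the plan in (7), Markov's inequality gives $\prod_jF_j(H)\ge1-\eta$, so
$$\widehat\Gamma\ge(1-2\eta)\Gamma\ge(1-2\eta)\beta^3\bar C.\tag{8}$$

The *signature* of a plan lists $c(B_j)$, $e_j$, $F_j(y)$ and $\bar F_j(y)=1-F_j(y)$, for each $j$ and each grid point or threshold $y$. It has $O(K^2)$ coordinates. Both $\widehat\Gamma$ and $\bar C$ are polynomials in these coordinates, with nonnegative coefficients and degree at most $2K$.

**Step 3: Dynamic programming.** A choice of batches is a labeling of the nodes by $\{1,\dots,r,\infty\}$ that is nondecreasing along edges. For a labeling of the leaves below a layout node, its *record* gives the smallest and largest label in each class. There are at most $(K+1)^{2w}$ records.

Take one class from each of two siblings. The edges between them in a given direction are all present or all absent. Also, each class of the parent is a union of classes of its children. So the two records determine whether two labelings combine feasibly, and they determine the new record. Signatures combine by addition for $c$ and $e$, and otherwise by
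$$F=F^{(1)}F^{(2)},\qquad\bar F=\bar F^{(1)}+F^{(1)}\bar F^{(2)}.$$

Let $\xi=\eta/(4nK)$. Divide each coordinate's range into cells of ratio $1+\xi$, with a separate cell for zero. Working upward, keep one labeling for each record and tuple of cells. Nonzero coordinates have logarithms of size $\mathrm{poly}(N/\varepsilon)$, so there are $(N/\varepsilon)^{O(K^2)}$ tuples.

The combination rules involve no subtraction, so the error factors of two children at worst multiply. By induction over the fewer than $2n$ layout nodes, every plan has a retained representative whose coordinates agree within a factor $(1+\xi)^{2n}$. Its $\widehat\Gamma$ and $\bar C$ agree within $(1+\xi)^{4nK}\le1/\beta$, and its first batch is nonempty. By (8), some retained plan has
$$\widehat\Gamma\ge(1-2\eta)\beta^5\bar C\ge(1-\varepsilon)\bar C.$$
We accept any retained plan with $\widehat\Gamma\ge(1-\varepsilon)\bar C$. Acceptance certifies $\sigma'(P)\le t$, and failure certifies $t<\sigma(A)$.

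**Step 4: Binary search.** Let $\Delta$ be the product of $1/\varepsilon$ and all input denominators. A deterministic policy, with a specified answer at each stop, has value $\mu+\nu x$, where $\mu,\nu\in\Delta^{-1}\mathbb Z$ and $0\le\nu\le1$. Each $Q$ is a minimum of such functions. Hence $\sigma(A)$ and $\sigma'(P)$ have denominators at most $\Delta$.

Bisect $[0,\max c+\max R]$ with the test above until the interval is shorter than $\Delta^{-2}$. The last accepted sequence satisfies $\sigma'(P)<\sigma(A)+\Delta^{-2}$, and therefore $\sigma'(P)\le\sigma(A)$. ∎

## D More Details on Markovian DAGs

A *nested instance* is defined by finite recursion. It has a partially ordered core $U$ of nodes with independent states. Probing $u\in U$ and seeing state $z$ unlocks a nested instance $I_{u,z}$, possibly empty, with fresh randomness. The *flattening* $\widehat I$ is the independent instance on $U$ with the same costs and with losses $\min\{R_u,W_{I_{u,Z_u}}\}$.

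**Lemma D.1 (Sealed Instances Are Nested).** A sealed instance is nested, with the cores of Definition 5.1. At most $k^d$ distinct sub-instances arise on each territory.

*Proof.* The complement of ${\downarrow}u$ is closed under descendants. Hence $T(u)$ is closed under descendants, and all ancestors of its nodes lie in $T(u)\cup{\downarrow}u$. So if two territories $T(u),T(u')$ meet, with $u\neq u'$, then $u$ and $u'$ are comparable. If $u\prec u'$, then $\{u'\}\cup T(u')\subseteq T(u)$.

It follows that the territories of the nodes in the core $U$ of $V$ partition $V\setminus U$. By sealedness, no dependence arc enters $U$. If $u'\Rightarrow v\in T(u)$ with $u\in U$, then $T(u')$ meets $T(u)$, so $u'\in\{u\}\cup T(u)$. Moreover, the outside prerequisites of $T(u)$ are met exactly when $u$ has been probed. This is the required structure at the top level.

For $u'\in T(u)$, the set $T(u)\setminus{\downarrow}u'$ is a union of components of $G-{\downarrow}u'$ and contains all proper descendants of $u'$. So territories are unchanged inside $T(u)$, and we may recurse. The instance on any territory depends on at most $d$ outside states. ∎

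**Lemma D.2 (Flattening).** A nested instance $I$ satisfies $\Phi_I=\Phi_{\widehat I}$ and is regular.

*Proof.* Induct on the maximum number of probes. After probing $a$ and seeing $z$, the residual is $I_{a,z}\sqcup I^{-a}$, where $I^{-a}$ omits $a$ and its sub-instances. Both parts, and all their residuals, are smaller nested instances. By Lemma 4.2 and induction,
$$Q_{I,a}(x)=c_a+\mathbb E\,\Phi_{\widehat I-a}\big(\min\{x,R_a,W_{I_{a,Z_a}}\}\big)=Q_{\widehat I,a}(x).$$
Both claims follow from (1) and Theorem 4.3. ∎

### Proof of Theorem 5.2

**Optimality.** Deleting a probed ideal preserves sealedness, and so does restricting to a union of components. Distinct residual components are independent given the history. By Lemmas D.1 and D.2, all these instances are regular. Lemma 4.2 then shows that the index policy attains the minimum in (1) at every step. The converse is Theorem 3.1. This proves part 1.

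**Preprocessing.** Process the sub-instances from the innermost outward. For each sub-instance $I$, we build a nested instance $I'$ with discounted costs, whose cores are lines consistent with $G$, such that $\Phi_{I'}\le\Phi_I$. For part 2, take $\varepsilon=0$.

Suppose all $I'_{u,z}$ have been built. Let $A$ be the independent instance on the core of $I$ with the *original* costs and with losses $\widetilde R_u=\min\{R_u,W_{I'_{u,Z_u}}\}$. Let $\widehat R_u$ be the losses of $\widehat I$. By induction,
$$\mathbb E\min\{y,\widetilde R_u\}\le\mathbb E\min\{y,\widehat R_u\}\quad\text{for all }y.$$
A second induction, over the unprobed core nodes, gives $\Phi_A\le\Phi_{\widehat I}$, because
$$Q_{A,a}(x)\le c_a+\mathbb E\min\{x,\widetilde R_a,W_{\widehat I-a}\}\le Q_{\widehat I,a}(x).$$

A core contains every directed path between two of its nodes, and this remains true after deleting an ideal. So its order is generated by an induced subgraph of $G$, to which the layout restricts.

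For part 3, Lemmas 4.4 and 4.5 now give an order $\pi$ with $\Phi'_\pi\le\Phi_A$. For part 2, each component of the core has at most $(n+1)^\alpha$ ideals. We solve (1) over these ideals and let $\pi$ be the order of the index policy.

Let $I'$ have the discounted line $\pi$ as its core and the $I'_{u,z}$ as its sub-instances. By Lemma D.2,
$$\Phi_{I'}=\Phi'_\pi\le\Phi_A\le\Phi_{\widehat I}=\Phi_I.$$
Each cost is discounted exactly once. An optimal policy for $I'$ is feasible for $I$, and its value in $I'$ is $\mathbb E[L]+(1-\varepsilon)\mathbb E[C]$. This proves the guarantees in parts 2 and 3.

**Complexity.** The cores of all sub-instances have total size at most $nk^d$. By (2), a surrogate has atoms only at atoms of its flattened losses and at points where $J_t$ grows. So all stored surrogates are supported on a set of at most $nk+nk^d$ points. Intermediate value functions likewise have polynomially many breakpoints.

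By Lemma D.2, every value function we compute is that of a nested instance built from the original tables. It is therefore a minimum of functions $\mu+\nu x$ with $\mu,\nu\in\Delta^{-1}\mathbb Z$, where $\Delta$ is defined from the *original* input as in Step 4. Slopes and breakpoints thus have polynomial length at every depth. Each instance $A$ has size $\mathrm{poly}(N,k^d)$ in part 2 and $\mathrm{poly}(N,k^d,1/\varepsilon)$ in part 3, which gives the stated running times.

**Inference.** Every residual of $I'$ is a disjoint union of suffixes of the stored lines, each with its sub-instances. Store the index of each suffix, and keep the active suffixes in a heap. By Lemma 4.2, it is optimal to advance a suffix of least index while that index is below the best loss seen. Each probe removes one heap entry and inserts at most two. ∎
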